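# Line searches and the max-norm stopping test: sharp dimension dependence of conjugate gradient methods on diagonal quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Souli, Ziadi, Bencherif-Madani and Khudhur test their hybrid conjugate gradient method CR on problems with up to 60000 variables, many of them separable, and stop when $\|\nabla f\|_\infty\le\varepsilon$. We determine the worst-case cost of this test, in exact arithmetic, on diagonal quadratics in $n\ge7$ variables. The eigenvalues lie in $(0,1]$, the starting point is within max-norm distance 1 of the minimizer, and $\varepsilon\le1/16$. The gradient method with unit steps needs at most $1/\varepsilon$ iterations for every $n$. In contrast, every gradient-span method with a Wolfe line search needs $\Omega(\min\{n,n^{1/12}\varepsilon^{-1/2}\})$ iterations, and this order is attained. The classical conjugate gradient methods with exact line search need $\Theta(\min\{n,n^{1/3}\varepsilon^{-2/3}\})$ iterations. For CR, the worst case over strong Wolfe steps with parameter $\sigma\le10^{-2}$ is $\Theta(n^{1/2}\varepsilon^{-1})$.

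*Keywords:* Unconstrained optimization, Hybrid conjugate gradient, Wolfe line search, Lower complexity bounds, Maximum norm.
*AMS Subject Classification 2010:* 90C30, 90C60, 65F10

## 1 Introduction

We study the unconstrained problem

$$\min_{x\in\mathbb R^n} f(x), \tag{P}$$

and iterations $x_{k+1}=x_k+\alpha_kd_k$, where $d_k$ is a descent direction. Write $g_k=\nabla f(x_k)$ and let $\|\cdot\|$ be the Euclidean norm. For $0<\delta<1/2$ and $\delta<\sigma<1$, the Wolfe conditions are

$$f(x_{k+1})-f(x_k)\le\delta\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k. \tag{1}$$

The strong Wolfe conditions also require $|g_{k+1}^Td_k|\le-\sigma g_k^Td_k$.

A *gradient-span method* takes $d_k\in\operatorname{span}\{g_0,\dots,g_k\}$, with coefficients chosen in any way. This covers unpreconditioned conjugate gradient (CG) methods, their hybrids and restarted versions, and BFGS and L-BFGS with scalar initial matrices.

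One example is the CR method of Souli et al. [15], which combines the RMIL parameter [13], the hSM parameter [16] and Powell's restart [12]. Their convergence theorem asserts $\liminf\|g_k\|=0$, without a rate. Their evidence of large-scale efficiency consists of runs with $\sigma=10^{-3}$, dimensions up to 60000, and the test $\|g_k\|_\infty\le10^{-6}$. Many of the test functions are sums of independent terms in one or two variables.

On such a function, a method with fixed coefficients treats the terms independently, and the max-norm test checks them independently. The number of terms then plays no role in the worst-case iteration count. A line search couples the terms through one scalar per iteration. We ask what this coupling costs, and how much of the cost a better direction can remove.

Earlier lower bounds do not answer this question. Nemirovsky [9] found the optimal Euclidean residual bounds for quadratics. Das Gupta et al. [3] studied the worst case of the Polak–Ribière–Polyak and Fletcher–Reeves methods on smooth strongly convex functions. Ding et al. [4, Proposition 4.1] gave a quadratic on which BFGS and CG keep the Euclidean gradient norm large. Oracle bounds in other norms appear in [6, 8], and Rüde [14] illustrates how the diameter of the sparsity graph delays CG. A diagonal problem has neither an oracle obstruction that grows with $n$ nor a graph to cross. To our knowledge, polynomial dimension dependence has not previously been proved for it.

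On the class of diagonal quadratics defined in Section 2, we prove the following.

- The best worst-case iteration count of a gradient-span method with Wolfe steps has order $\min\{n,n^{1/12}\varepsilon^{-1/2}\}$ (Theorems 1 and 2). Hence no choice of CG parameter, hybridization or restart rule is dimension-free.
- The classical CG methods with exact line search have order $\min\{n,n^{1/3}\varepsilon^{-2/3}\}$ (Theorem 3).
- CR has order $n^{1/2}\varepsilon^{-1}$ in the worst case over strong Wolfe steps with $\sigma\le10^{-2}$, for every rule for its hybridization parameter (Theorem 4).

Section 2 fixes the setting. Section 3 treats all gradient-span methods, Section 4 treats classical CG and CR, and Section 5 concludes.

## 2 The problem class and the CR algorithm

We place the minimizer at the origin and write $x^{(i)}$ for the $i$-th coordinate of $x$.

**Assumption 1.** *The objective is $f(x)=\frac12x^TAx$ with $A=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ and $0<\lambda_i\le1$. The starting point satisfies $\|x_0\|_\infty\le1$.*

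Throughout, $n\ge7$, $0<\varepsilon\le1/16$, and

$$K=\min\{k:\|g_k\|_\infty\le\varepsilon\}.$$

By induction, a gradient-span method produces

$$x_k=p_k(A)x_0,\qquad g_k=p_k(A)g_0,\qquad \deg p_k\le k,\quad p_k(0)=1. \tag{2}$$

The unit-step gradient method has $\|g_k\|_\infty\le\max_{[0,1]}t(1-t)^k\le1/(k+1)$, so that $K\le1/\varepsilon$. On a quadratic, an exact line search satisfies the strong Wolfe conditions for all admissible $\delta$ and $\sigma$.

The CR direction [15] is

$$d_k=-g_k+\beta_k(d_{k-1}-\rho_kg_k),\qquad \rho_k=\frac{g_k^Td_{k-1}}{\|g_k\|^2}, \tag{3}$$

with

$$\beta_k=(1-\theta_k)\frac{g_k^T(g_k-g_{k-1})}{\|d_{k-1}\|^2}+\theta_k\frac{g_k^T(g_k+g_{k-1})}{\|d_{k-1}\|^2}. \tag{4}$$

In [15], $\theta_k$ comes from a conjugacy condition and is truncated to $[0,1]$. We allow any $\theta_k\in[0,1]$.

**Algorithm 1** The CR algorithm with the max-norm test.

0. Set $d_0=-g_0$ and $k=0$.
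1. Stop if $\|g_k\|_\infty\le\varepsilon$. Otherwise take a strong Wolfe step along $d_k$ and increase $k$ by one.
2. If $|g_k^Tg_{k-1}|\ge0.2\|g_k\|^2$, set $\beta_k=0$ and $d_k=-g_k$. Otherwise use (3) and (4). Return to Step 1.

Two elementary tools will be used repeatedly. The first is the Fejér polynomial.

**Lemma 1.** *For an integer $m\ge1$, the formula $F_m(\sin^2\varphi)=\big(\sin m\varphi/(m\sin\varphi)\big)^2$ defines a polynomial of degree $m-1$ with $F_m(0)=1$ and*

$$0\le F_m(t)\le\min\{1,\,1/(m^2t)\},\qquad 0<t\le1.$$

*If $m$ is even, then also $F_m(t)\le1-t$.*

*Proof.* With $t=\sin^2\varphi$ we have $2\sin^2m\varphi=1-T_m(1-2t)$, where $T_m$ is the Chebyshev polynomial. The bounds follow from $|\sin m\varphi|\le\min\{1,m|\sin\varphi|\}$ and, for even $m$, from $|\sin m\varphi|\le\frac m2|\sin2\varphi|$. □

The second tool converts a large Euclidean distance into a large dimension.

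**Lemma 2.** *Consider a run of linear CG, or of CR with exact line search, on a diagonal quadratic in $N$ variables with eigenvalues in $(0,1]$, from any $x_0$. If $n\ge N+\|x_0\|^2$, there is a run of the same method under Assumption 1, in dimension $n$, whose gradients satisfy*

$$\|\tilde g_k\|_\infty\ge|g_k^{(i)}|\quad\text{for all } k \text{ and all } i \text{ with } |x_0^{(i)}|\le1.$$

*Proof.* Replace coordinate $i$ by $m_i=\max\{1,\lceil(x_0^{(i)})^2\rceil\}$ copies, each with eigenvalue $\lambda_i$ and starting value $x_0^{(i)}/\sqrt{m_i}$. This uses at most $N+\|x_0\|^2$ coordinates. Start the remaining coordinates at zero. The resulting embedding is a linear isometry that intertwines the two Hessians. It preserves inner products and exact step-lengths, so it maps one run to the other. Coordinates with $m_i=1$ are unchanged. □

## 3 The optimal complexity under the Wolfe line search

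### 3.1 The lower bound

We use two classical inequalities [2]. Bernstein's inequality states that $\max|T'|\le D\max|T|$ for a trigonometric polynomial of degree at most $D$. Markov's inequality states that $\max_{[0,1]}|P'|\le2D^2\max_{[0,1]}|P|$ for an algebraic polynomial of degree at most $D$.

In the construction, most coordinates already pass the stopping test, but together they force a long first step. A descent method cannot give back the resulting decrease. Its polynomial must therefore stay steep near zero, which keeps the gradient large in some other coordinate.

**Theorem 1.** *There is $c=c(\delta,\sigma)>0$ with the following property. For all $n$ and $\varepsilon$ there is one problem satisfying Assumption 1 on which every gradient-span method with Wolfe steps has*

$$K\ge c\min\{n,\ n^{1/12}\varepsilon^{-1/2}\}.$$

*It suffices that the first step satisfies (1) and that $f(x_k)\le f(x_1)$ for $k\ge1$.*

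*Proof.* Below, $C$ denotes absolute constants. Let $m$ be an integer with $1\le m\le n/22$, and put $\mu=\varepsilon n^{-1/3}$. Use three groups of coordinates:

- for $j=1,\dots,10m$, one coordinate with eigenvalue $t_j=\sin^2\frac{j\pi}{20m}$ and starting value $F_m(t_j)^2$;
- one coordinate with eigenvalue $2\varepsilon$ and starting value 1;
- the remaining coordinates, at least $n/2$ in number, with eigenvalue $\mu$ and starting value 1.

The second group ensures $K\ge1$. Suppose that $K\le m$, let $p=p_K$ be as in (2), and set

$$P(t)=tF_m(t)^2p(t).$$

Then $\deg P\le3m$, $P(0)=0$, $P'(0)=1$ and $|P(t_j)|\le\varepsilon$.

The trigonometric polynomial $T(\varphi)=P(\sin^2(\varphi/2))$ is thus bounded by $\varepsilon$ on a grid of spacing $\pi/(10m)$. Bernstein's inequality gives $\max|T|\le\varepsilon+\frac{3\pi}{20}\max|T|$, so $|P|\le2\varepsilon$ on $[0,1]$. Applying Markov's inequality twice gives $|P'|\le36m^2\varepsilon$ and $|P''|\le648m^4\varepsilon$ there. The first bound, at $t=0$, yields

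$$m^{-2}\le36\varepsilon. \tag{5}$$

The second, with Taylor's formula, yields $|p(\mu)|\ge P(\mu)/\mu\ge1-324m^4\varepsilon\mu$. Hence

$$1-p(\mu)^2\le2(1-|p(\mu)|)\le648m^4\varepsilon\mu. \tag{6}$$

Since $t_j\ge(j/(10m))^2$, we have $\sum_j1/t_j\le200m^2$. Lemma 1 and (5) then give

$$\sum_jt_jF_m(t_j)^4\le200m^{-2}\le C\varepsilon,\qquad \sum_jt_j^3F_m(t_j)^4\le200m^{-6}\le C\varepsilon^3.$$

So the first two groups contribute at most $C\varepsilon$ to $f(x_0)$. Because $n\mu^3=\varepsilon^3$, we also have

$$g_0^TAg_0\le Cn\mu^3,\qquad \|g_0\|^2\ge n\mu^2/2.$$

We may normalize the first direction to $d_0=-g_0$. The second condition in (1) gives $\alpha_0\ge(1-\sigma)\|g_0\|^2/g_0^TAg_0$. The first condition then gives

$$f(x_0)-f(x_K)\ge f(x_0)-f(x_1)\ge\delta(1-\sigma)\frac{\|g_0\|^4}{g_0^TAg_0}\ge c_1n\mu,$$

where $c_1=c_1(\delta,\sigma)>0$. On the other hand, (6) gives

$$f(x_0)-f(x_K)\le324\,n\mu\,m^4\varepsilon\mu+C\varepsilon=n\mu\big(324m^4\varepsilon^2n^{-1/3}+Cn^{-2/3}\big).$$

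For $n\ge n_0(\delta,\sigma)$, these two inequalities imply $m\ge c_2n^{1/12}\varepsilon^{-1/2}$, with $c_2=c_2(\delta,\sigma)>0$.

Now choose the largest integer $m\le n/22$ that is smaller than $c_2n^{1/12}\varepsilon^{-1/2}$. If $m\ge1$ and $n\ge n_0$, then $K\ge m+1$, which proves the claim. In the remaining cases, any problem with $K\ge1$ suffices after decreasing $c$. □

### 3.2 A method that attains the bound

The following method shows that Theorem 1 cannot be improved. It is not intended for floating-point computation.

Let $m$ be the least even integer with $m\ge2n^{1/12}\varepsilon^{-1/2}$, and put

$$\eta=m^{-4},\qquad r=\eta+(1-\eta)F_m^2.$$

If $n\le2m+1$, we run linear CG, which terminates within $n$ steps [7]. Otherwise we run Algorithm 2 and stop as soon as the test holds.

**Algorithm 2** An optimal method with exact line searches.

1. Take the exact step along $-g_0$. Define the target $y=r(A)x_1$.
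2. For $k=1,\dots,2m-2$, take the exact step along $d_k=-g_k+\beta_kd_{k-1}$. Choose $\beta_k$ so large that $\|x_{k+1}-x_k\|\le\eta\|g_1\|/(4m)$. Put $x'=x_{2m-1}$.
3. Choose $0\ne v\in\operatorname{span}\{g_0,g_1\}$ with $\nabla f(y)^Tv=0$. Find $w\in y+\mathbb Rv$ with $\nabla f(w)^T(x'-w)=0$.
4. Move from $x'$ to $w$ and then to $y$, omitting null steps.

**Theorem 2.** *Under Assumption 1, this is a well-defined gradient-span method with exact line searches, and*

$$K\le\min\{n,\ 4n^{1/12}\varepsilon^{-1/2}+5\}.$$

*Proof.* Write $\|d\|_A^2=d^TAd$. In Step 2, $g_k^Td_k=-\|g_k\|^2$ and

$$\|x_{k+1}-x_k\|=\frac{\|g_k\|^2\|d_k\|}{\|d_k\|_A^2},\qquad \|d_k\|_A\ge\beta_k\|d_{k-1}\|_A-\|g_k\|.$$

The displacement therefore tends to zero as $\beta_k\to\infty$. A suitable $\beta_k$ can be computed, since $\|d_{k-1}\|_A^2=\|g_{k-1}\|^2/\alpha_{k-1}$ is known.

All $\alpha_k$ are positive, so the recurrences express $g_k$ and $d_k$ as known polynomials in $A$ of degree exactly $k$, applied to $g_0$. Hence

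$$\mathcal K=\operatorname{span}\{g_0,Ag_0,\dots,A^{2m-2}g_0\}$$

is spanned by $g_0,\dots,g_{2m-2}$, and also by $d_0,\dots,d_{2m-2}$. The action of $A$ on $\mathcal K$ is known from $Ad_k=(g_{k+1}-g_k)/\alpha_k$. Since $x',y\in x_0+\mathcal K$, Steps 3 and 4 use only available information and admissible directions.

By Lemma 1, $\eta\le r\le1$ and $1-r(t)\ge t/2$ on $[0,1]$. Therefore

$$\nabla f(y)^T(x_1-y)=\sum_i\lambda_ir(\lambda_i)(1-r(\lambda_i))(x_1^{(i)})^2\ge\frac\eta2\|g_1\|^2.$$

Also $\|\nabla f(y)\|\le\|g_1\|$ and $\|x'-x_1\|\le\eta\|g_1\|/2$. It follows that

$$\nabla f(y)^T(x'-y)\ge0. \tag{7}$$

The vector $v$ exists because $g_0$ and $g_1$ are nonzero and orthogonal. The quadratic $s\mapsto\nabla f(y+sv)^T(x'-y-sv)$ has a negative leading coefficient and is nonnegative at $0$ by (7). So it has a root, and $w$ exists. Moreover $\nabla f(w)^T(w-x')=0$ and $\nabla f(y)^T(y-w)=0$. By strict convexity, each nonnull move in Step 4 is an exact step along a descent direction.

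It remains to show that $y$ passes the test. Assumption 1 gives $|g_0^{(i)}|\le\lambda_i$, and we may assume $\|g_0\|_\infty>\varepsilon$. By Hölder's inequality,

$$\alpha_0=\frac{\|g_0\|^2}{g_0^TAg_0}\le\frac{n^{1/3}\|g_0\|_3^2}{\|g_0\|_3^3}\le\frac{n^{1/3}}{\varepsilon}.$$

Lemma 1 now gives

$$\|\nabla f(y)\|_\infty\le\max_{[0,1]}(t+\alpha_0t^2)r(t)\le2m^{-2}+2\alpha_0m^{-4}\le\varepsilon. \tag{8}$$

The method takes at most $2m+1$ steps. □

**Remark 1.** The curvature condition alone causes the factor $n^{1/12}$. If only the first inequality in (1) is imposed, the optimal order is the classical $\min\{n,\varepsilon^{-1/2}\}$ (compare [9]). The lower bound is (5), whose proof did not use the line search. For the upper bound, take $\alpha_0=1$ and the least even $m\ge2\varepsilon^{-1/2}$. Use short gradient steps in Step 2, and then move directly from $x'$ to $y$. By (7) this move gives sufficient decrease, and (8) still holds.

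## 4 The complexity of the classical CG and CR methods

### 4.1 The classical CG methods

With exact line search on a strictly convex quadratic, the formulas HS, FR, PRP, CD, LS and DY recalled in [15] all reduce to linear CG. So do the hybrids EPF, THCG+ and ADHCG compared there. We use two standard facts [7]. The polynomial $p_k$ in (2) minimizes $f(p(A)x_0)$ among polynomials with $\deg p\le k$ and $p(0)=1$. Also, $g_k$ is orthogonal to $q(A)g_0$ whenever $\deg q<k$.

The usual constant-coefficient tridiagonal example of order $m$ spreads each gradient over about $m$ eigenvectors. After diagonalization and Lemma 2 it gives only the order $n^{1/4}\varepsilon^{-1/2}$. We need equally slow convergence, but with a fixed fraction of *every* gradient in a single coordinate.

To obtain this, we add well-separated eigenvalues to a band of Chebyshev nodes. The use of such separation to localize eigenvectors is suggested by Pöschel's work [11], and the approximate orthogonal polynomials below are modelled on the Bernstein–Szegő formulas [17]. The proof does not depend on results from either source.

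**Lemma 3.** *There is an absolute constant $C_1$ with the following property. For every integer $m\ge1$ and every $\gamma>0$, there are a diagonal quadratic in $3m$ variables, with eigenvalues in $(0,1]$, and a starting point with $\|x_0\|^2\le C_1\gamma^2m^3$. For each $j<2m$, linear CG has a coordinate $l$ with*

$$|x_0^{(l)}|\le3\gamma,\qquad |g_j^{(l)}|\ge\gamma/3.$$

*Proof.* Let $R$ be a large absolute constant, to be fixed below, and put $\tau=50/R$. Constants in $O(\cdot)$ are independent of $R$, $m$ and all indices. We regard polynomials in $t$ as functions of $z$ through

$$t=\frac{2+z+z^{-1}}{3R}.$$

The value $t=0$ corresponds to $z=-1$. We write $\langle\cdot\rangle$ for the mean over the unit circle.

*Step 1: separated points.* Put $z_l=R(1+\{l\sqrt2\})$ for $0\le l<m$, where braces denote the fractional part. Then $t(z_l)\in[1/3,1]$.

For $k\ge1$, the distance from $k\sqrt2$ to the nearest integer $a$ is at least $1/(4k)$, because $|2k^2-a^2|\ge1$. So for $1\le s\le l$, the points $z_{l-s},\dots,z_l$ are $R/(4s)$-separated. Among the first $s$ of them, the $a$-th closest to $z_l$ is at distance at least $aR/(8s)$. Hence

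$$\prod_{h=l-s}^{l-1}|1-z_l/z_h|\ge\frac{s!}{(16s)^s}\ge44^{-s}. \tag{9}$$

*Step 2: trial polynomials.* Define

$$B_l(z)=\frac{1-z/z_l}{1-1/(zz_l)}.$$

Then $B_l(1/z)=1/B_l(z)$ and $B_l(-1)=1$. On the unit circle, $|B_l|=1$ and $B_l=1+O(\tau)$. On the annulus $\mathcal A=\{4/R\le|z|\le R/4\}$ we have $1/2\le|B_l|\le2$.

For $0\le j<2m$, write $i=\lfloor j/2\rfloor$ and put

$$W_j=z^i\prod_{l<j-i}B_l,\qquad N_j=\prod_{l<j-i}(1-z/z_l)(1-1/(zz_l)).$$

Here $N_j$ is a polynomial in $t$ of degree $j-i\le i+1$. Expand

$$\frac{W_j}{N_j}=z^i\prod_{l<j-i}(1-1/(zz_l))^{-2}=\sum_{a\ge0}c_az^{i-a}.$$

We have $c_0=1$, and Cauchy's estimate at $|1/z|=R/2$ gives $0\le c_a\le4^{i+1}(2/R)^a$. The function

$$U_j=N_j\sum_{a=0}^{i}c_a(z^{i-a}+z^{a-i})$$

is a real polynomial in $t$ of degree at most $j$, and

$$U_j=W_j+W_j^{-1}-E_j,\qquad E_j=N_j\sum_{a>i}c_a(z^{i-a}+z^{a-i}).$$

Since $|N_j|\le2^{i+1}$ on $\mathcal A$, summing geometric series gives

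$$E_j=O(\tau^i)\ \text{ on }\mathcal A,\qquad E_j=O(\tau^{i+1})\ \text{ on }|z|=1. \tag{10}$$

In particular, $U_j=O(1)$ on the unit circle and $U_j(-1)=2(-1)^i+O(\tau)$.

*Step 3: products on the circle.* Let $i'=\lfloor j'/2\rfloor\ge i$. By the symmetry $z\mapsto1/z$,

$$\langle U_jU_{j'}\rangle=2\langle W_{j'}/W_j\rangle+2\langle W_jW_{j'}\rangle-2\langle E_jW_{j'}\rangle-\langle U_jE_{j'}\rangle.$$

The first three integrands are holomorphic near $\mathcal A$, so their means can be computed on $|z|=4/R$. There they are $O(\tau^{i'-i})$, $O(\tau^{i+i'})$ and $O(\tau^{i+i'})$, respectively. The last mean is $O(\tau^{i'+1})$ by (10). If $i=i'$, then $W_{j'}/W_j=1+O(\tau)$ on the unit circle. Finally, $U_0=2$, and $U_1=2+O(\tau)$ on that circle.

Put $V_j=U_j/\sqrt2$ for $j=0,1$, and $V_j=U_j$ otherwise. We have shown that

$$\tfrac12\langle V_jV_{j'}\rangle=\begin{cases}1+O(\tau),&i=i',\\ O(\tau^{|i-i'|}),&i\ne i'.\end{cases} \tag{11}$$

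*Step 4: values at the points $z_l$.* If $l<j-i$, then $U_j(z_l)=0$. Otherwise

$$1/2\le U_j(z_l)/W_j(z_l)\le2.$$

Indeed, all $c_a$ are nonnegative, $z_l^{a-i}\le z_l^{i-a}$ for $a\le i$, the leading term $z_l^i$ is at least 1, and $\sum_{a>i}c_a\le1/2$ for large $R$.

Put $w_l=1/V_{2l}(z_l)$. For $l>i$, inequality (9) and $|B_h(z_l)|\ge|1-z_l/z_h|$ give

$$\left|\frac{W_j(z_l)}{W_{2l}(z_l)}\right|=z_l^{i-l}\prod_{h=j-i}^{l-1}|B_h(z_l)|^{-1}\le\tau^{l-i}.$$

Consequently,

$$w_lV_j(z_l)=\begin{cases}O(\tau^{l-i}),&l>i,\\ 1,&j=2l,\\ 0,&\text{otherwise}.\end{cases} \tag{12}$$

Taking $j=0$ shows that $|w_l|\le1$ for large $R$.

*Step 5: the problem.* Use $2m$ coordinates with eigenvalues

$$\frac{4}{3R}\sin^2\frac{(2a-1)\pi}{8m},\qquad a=1,\dots,2m,$$

each with initial gradient $\gamma/\sqrt{4m}$. Add $m$ coordinates with eigenvalues $t(z_l)$ and initial gradients $\gamma w_l$. The latter have starting values of modulus at most $3\gamma$. Using $\sin\varphi\ge2\varphi/\pi$ for the former, we get $\|x_0\|^2=O(R^2\gamma^2m^3)$.

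The first $2m$ eigenvalues are Gauss–Chebyshev nodes, and that quadrature rule is exact up to degree $4m-1$. For polynomials $p,q$ of degree less than $2m$, it follows that

$$(p,q):=\gamma^{-2}(p(A)g_0)^Tq(A)g_0=\tfrac12\langle pq\rangle+\sum_lw_l^2p(z_l)q(z_l).$$

By (11) and (12), the Gram matrix of the $V_j$ has diagonal blocks $\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)+O(\tau)$ and off-diagonal blocks $O(\tau^{|i-i'|})$. Set

$$u_{2i}=V_{2i},\qquad u_{2i+1}=2V_{2i+1}-V_{2i}.$$

The Gram matrix of the $u_j$ is then $2I+O(\tau)$ in the maximum column-sum norm. Moreover,

$$w_iu_j(z_i)=\pm1,\qquad |u_j(-1)|\le2+O(\tau),\qquad w_lu_j(z_l)=O(1)\ \text{ for all } l.$$

*Step 6: the CG polynomials.* For large $R$, the polynomials $u_0,\dots,u_j$ form a basis of the polynomials of degree at most $j$. The CG polynomial $p_j$ is orthogonal to $u_0,\dots,u_{j-1}$. Inverting the leading block of the Gram matrix by a Neumann series gives

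$$p_j=s\Big(u_j+\sum_{h\le j}\xi_hu_h\Big),\qquad \sum_h|\xi_h|=O(\tau),$$

for some scalar $s$. Since $p_j=1$ at $z=-1$, we have $|s|\ge1/(2+O(\tau))$. Hence

$$|w_ip_j(z_i)|\ge\frac{1-O(\tau)}{2+O(\tau)}\ge\frac13,$$

once $R$ is fixed large enough. The number $\gamma w_ip_j(z_i)$ is the entry of $g_j$ at the eigenvalue $t(z_i)$, which proves the lemma. □

**Theorem 3.** *Under Assumption 1, linear CG satisfies $K\le\min\{n,\,2n^{1/3}\varepsilon^{-2/3}+1\}$. There is an absolute $c>0$ such that, for all $n$ and $\varepsilon$, some problem satisfying Assumption 1 has*

$$K\ge c\min\{n,\ n^{1/3}\varepsilon^{-2/3}\}.$$

*Proof.* The upper bound is the usual Euclidean argument (compare [10]). The optimality of CG and Lemma 1 give

$$f(x_k)\le f(F_{k+1}(A)x_0)\le\frac{n}{2k^2},\qquad f(x_{j+1})\le f(x_j-g_j)\le f(x_j)-\tfrac12\|g_j\|^2.$$

If $2\le2k\le K$, summing over $k\le j<2k$ yields $k^3\varepsilon^2\le n$. Finite termination gives $K\le n$.

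For the lower bound, apply Lemma 3 with $\gamma=4\varepsilon$, so that $3\gamma\le1$ and $\gamma/3>\varepsilon$. Lemma 2 then gives $K\ge2m$ whenever $3m+16C_1\varepsilon^2m^3\le n$. Take the largest such $m$. If there is no such positive integer, any problem with $K\ge1$ suffices. □

### 4.2 The CR method

Put $G_k=\|g_k\|^2$, $D_k=\|d_k\|^2$ and $\beta_0=0$. Terms multiplied by $\beta_0$ are omitted. As observed in [15, Lemma 1], $g_k^Td_k=-G_k$, and hence $D_k\ge G_k$. The restart rule and the strong Wolfe conditions give

$$0\le\beta_kD_{k-1}\le1.2G_k,\qquad |\beta_k\rho_k|\le1.2\sigma. \tag{13}$$

From (3), $D_k=(1-\beta_k^2\rho_k^2)G_k+\beta_k^2D_{k-1}$. For $\sigma\le10^{-2}$ this implies

$$0.8\beta_kD_{k-1}+\beta_k^2D_{k-1}\le D_k\le G_k+\beta_k^2D_{k-1}. \tag{14}$$

The level sets are not uniformly bounded under Assumption 1, so a rate requires a separate bound on the iterates.

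**Lemma 4.** *Under Assumption 1, Algorithm 1 with $\sigma\le10^{-2}$ satisfies $\|x_N\|\le\|x_0\|$ at every iterate $x_N$.*

*Proof.* All indices below lie in $\{0,\dots,N-1\}$. Set

$$b_k=\alpha_kG_k,\quad e_k=\alpha_k\beta_kD_{k-1},\quad h_k=x_{k+1}^Td_k,\quad S_k=\alpha_k\sqrt{D_k},\quad S^2=\sum_kS_k^2.$$

From (13), (14) and $G_k\le D_k$ we obtain

$$e_k\le1.2b_k,\qquad b_k\le S_k\sqrt{D_k},\qquad e_k\le S_k\sqrt{D_{k-1}}. \tag{15}$$

Since $f$ is quadratic,

$$f(x_k)-f(x_{k+1})=\tfrac12\alpha_k(G_k-g_{k+1}^Td_k)\ge0.495\,b_k. \tag{16}$$

Using $x_k^Tg_k=2f(x_k)$ and $f(x_N)\ge0$, we deduce

$$(1+\beta_k\rho_k)x_k^Tg_k\ge0.96\sum_{j\ge k}b_j\ge0.96b_k+0.8\sum_{j>k}e_j.$$

Now $h_k=x_k^Td_k+\alpha_kD_k$, so (3) and (14) give

$$h_k\le0.04b_k-0.8\sum_{j>k}e_j+\beta_k(h_{k-1}+e_k). \tag{17}$$

For $j\le N-2$, define

$$v_j=0.04b_j+0.2e_{j+1},\qquad a_j=\max\Big\{0,\ v_j-0.8\sum_{k\ge j+2}e_k\Big\}.$$

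Then (17) gives $h_j+e_{j+1}\le a_j+\beta_j(h_{j-1}+e_j)$. We iterate this recursion and insert it, through (17), into the identity $\|x_{k+1}\|^2-\|x_k\|^2=2\alpha_kh_k-S_k^2$. Since $\alpha_kb_k\le S_k^2$, summation gives

$$\|x_N\|^2-\|x_0\|^2\le-0.92S^2+2\sum_{j<k}T_{jk},\qquad T_{jk}=\frac{a_je_k}{D_{k-1}}\prod_{j<l<k}\beta_l. \tag{18}$$

Introduce

$$P_{jk}=\prod_{j<l<k}\frac{\beta_lD_{l-1}}{D_l},\qquad Q_{jk}=\prod_{j<l<k}\frac{\beta_l^2D_{l-1}}{D_l},\qquad Y_j=\frac{v_j}{\sqrt{D_j}}.$$

By (15), $Y_j\le0.04S_j+0.2S_{j+1}$, so $\sum_jY_j^2\le(0.24S)^2$. Furthermore,

$$T_{jk}=\frac{a_je_k}{D_j}P_{jk}\qquad\text{and}\qquad T_{jk}\le Y_jS_k\sqrt{Q_{jk}}.$$

We split the pairs $(j,k)$ into two classes.

Suppose first that $P_{jk}\ge1$, and let $L=k-j-1$. If $L\ge1$, then (14) and the arithmetic–geometric mean inequality give $0.8P_{jk}^{1/L}+Q_{jk}^{1/L}\le1$. Hence $Q_{jk}\le5^{-L}$, which also holds for $L=0$. By the Cauchy–Schwarz inequality for each $L$, these pairs contribute at most

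$$\frac{0.24S^2}{1-5^{-1/2}}\le0.435S^2.$$

If $P_{jk}<1$, then $k\ge j+2$. For fixed $j$, these pairs contribute at most

$$\frac{a_j}{D_j}\sum_{k\ge j+2}e_k\le\frac{Y_j^2}{3.2},$$

because $(v-0.8x)x\le v^2/3.2$. Their total is at most $0.018S^2$.

Since $2(0.435+0.018)<0.92$, the claim follows from (18). □

For the lower bound we construct an exact cycle. As in the work of Akaike [1] and Forsythe [5] on steepest descent and restarted CG, the polynomial of one cycle has constant modulus on the spectrum. Here the cycle must also trigger Powell's test.

**Lemma 5.** *There is $r_0<1$ with the following property. For $r\in(r_0,1)$ and $\gamma>0$, there are a diagonal quadratic in six variables, with eigenvalues in $(0,1)$, and a starting point with $\|x_0\|\le20\gamma/(1-r)$ and $|x_0^{(6)}|\le\gamma$. On this problem, CR with exact line search and any $\theta_k$ satisfies*

$$|g_k^{(6)}|\ge\tfrac12\gamma\,r^{\lfloor k/3\rfloor}\qquad\text{for all }k.$$

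*Proof.* Let $\psi(u)=u^3-7u$, and let $v_1<\dots<v_6$ be the roots of $\psi^2=36r^2$. They lie in $(-3,3)$ and tend to $-3,-2,-1,1,2,3$ as $r\uparrow1$.

Define a linear functional $\mathcal L$ on polynomials of degree at most five by

$$(\mathcal L1,\mathcal Lu,\dots,\mathcal Lu^5)=(1,0,6,0,46,4).$$

Then $\mathcal L\psi=0$ and $\mathcal L(u\psi)=\mathcal L(u^2\psi)=4$. The Lagrange polynomial of a node $v$ is

$$\frac{(u^2+uv+v^2-7)(\psi(u)+\psi(v))}{2\psi(v)\psi'(v)}.$$

Applying $\mathcal L$ shows that $\mathcal Lq=\sum_i\omega(v_i)q(v_i)$, where

$$\omega(v)=\frac{(1+v)\big(4+(v-1)\psi(v)\big)}{2\psi(v)\psi'(v)}.$$

As $r\uparrow1$, the six weights tend to $(7,7,0,5,3,8)/30$. The third weight is positive for $r$ close to 1. Indeed, $v_3>-1$, while the second factor in the numerator tends to $-8$ and the denominator tends to $-48$. So all weights are positive if $r_0$ is close enough to 1.

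Take $\lambda_i=(v_i+3)/6$ and $g_0^{(i)}=\gamma\sqrt{\omega(v_i)}$. Represent the vector $(q(v_i)g_0^{(i)})_i$ by the polynomial $q$. Then $A$ is multiplication by $(u+3)/6$, and inner products of total degree at most five are given by $\gamma^2\mathcal L$. We claim that the run is as follows.

| $k$ | $g_k$ | $\beta_k$ | $d_k$ | $\alpha_k$ |
|---|---|---|---|---|
| 0 | $1$ | $0$ | $-1$ | $2$ |
| 1 | $-u/3$ | $2/3$ | $(u-2)/3$ | $6$ |
| 2 | $(u^2-6)/3$ | $1$ | $-(u^2-u-4)/3$ | $3$ |
| 3 | $-\psi/6$ | $0$ | $\psi/6$ | |

Direct substitution gives $g_{k+1}=g_k+\alpha_kAd_k$ and $g_{k+1}^Td_k=0$ for $k=0,1,2$. The steps are therefore exact, and $\rho_k=0$.

Next, $g_1^Tg_0=g_2^Tg_1=0$. So there is no restart at $k=1,2$, and (4) gives $\beta_k=G_k/D_{k-1}$ for every $\theta_k$. The values $D_0=\gamma^2$, $G_1=\frac23\gamma^2$ and $G_2=D_1=\frac{10}9\gamma^2$ confirm the table.

Finally, $|g_3^{(i)}|=r|g_0^{(i)}|$ for every $i$, and

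$$|g_3^Tg_2|=\tfrac29\gamma^2>0.2\,r^2\gamma^2=0.2\,G_3.$$

The method restarts. The cycle then repeats, scaled by $r$, up to signs of coordinates.

As $r\uparrow1$, the polynomials representing $g_0,g_1,g_2$ tend to $\pm1$ at $v_6$. Also $\lambda_6\to1$ and $\sqrt{\omega(v_6)}\to\sqrt{4/15}\in(1/2,1)$. This gives both assertions about coordinate 6. Since $\psi'\le20$ on $[-3,3]$,

$$6(1-r)=\psi(v_1)-\psi(-3)\le120\lambda_1,$$

and hence $\|x_0\|\le\gamma/\lambda_1\le20\gamma/(1-r)$. □

**Theorem 4.** *Let $\theta_k\in[0,1]$ be chosen by any rule. Under Assumption 1, every run of Algorithm 1 with $\sigma\le10^{-2}$ satisfies*

$$K\le5\sqrt n/\varepsilon+1.$$

*There is an absolute $c>0$ such that, for all $n$ and $\varepsilon$, the run with exact line search has $K\ge c\sqrt n/\varepsilon$ on some problem satisfying Assumption 1.*

*Proof.* Put $G_{-1}=G_0$. The curvature condition and $\|A\|\le1$ give $\alpha_k\ge0.99G_k/D_k$. By (13) and (14),

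$$\frac{D_k}{G_k^2}\le\frac1{G_k}+\frac{1.44}{G_{k-1}}.$$

Together with (16), this yields

$$f(x_k)-f(x_{k+1})\ge\tfrac15\min\{G_k,G_{k-1}\}. \tag{19}$$

Lemma 4 gives $2f(x_j)=g_j^Tx_j\le\sqrt{nG_j}$. Since $f$ decreases along the run, the right side of (19) is at least $4f(x_k)^2/(5n)$. Taking reciprocals and summing gives $f(x_k)\le5n/(4k)$.

If $2\le2k\le K$, summing (19) over the indices $k,\dots,2k-1$ gives $k\varepsilon^2/5\le5n/(4k)$. This proves the upper bound.

For the lower bound, let $m=\lfloor\sqrt{n-6}/(200\varepsilon)\rfloor$. If $m$ is below a sufficiently large absolute constant, any problem with $K\ge1$ suffices. Otherwise apply Lemma 5 with $\gamma=5\varepsilon$ and $r=1-1/(2m)$. Then

$$6+\|x_0\|^2\le n,\qquad |x_0^{(6)}|\le1,\qquad |g_k^{(6)}|\ge5\varepsilon/4\quad(k<3m),$$

because $r^m\ge1/2$. Lemma 2 gives $K\ge3m$. □

## 5 Conclusion

Under Assumption 1, with $n\ge7$ and $\varepsilon\le1/16$, the worst-case iteration counts have the following orders.

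| Method | Line search | Order of $K$ |
|---|---|---|
| Best gradient-span method | sufficient decrease only | $\min\{n,\varepsilon^{-1/2}\}$ |
| Best gradient-span method | Wolfe, strong Wolfe or exact | $\min\{n,n^{1/12}\varepsilon^{-1/2}\}$ |
| Classical CG | exact | $\min\{n,n^{1/3}\varepsilon^{-2/3}\}$ |
| CR | exact, or worst strong Wolfe steps with $\sigma\le10^{-2}$ | $n^{1/2}\varepsilon^{-1}$ |

The large-scale performance reported in [15] therefore cannot be turned into a dimension-free guarantee, even for diagonal quadratics. Changing the hybridization parameter leaves the exponent at $1/2$. Changing the direction within the span of the gradients can lower it to $1/12$, and no further while the Wolfe conditions are kept.

Our examples become more ill-conditioned as $n$ grows, and they do not contradict the experiments in [15]. The lower bounds carry over to any larger class of separable convex functions. Whether nonquadratic terms raise the optimal exponent is not determined here.
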